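# Consistency criteria and limit laws in a class of network models with dependent edges and a differentially private degree sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the moment estimator computed from a Laplace-perturbed degree sequence when the mean weight of edge $(i,j)$ is a smooth monotone function of $\alpha_i+\alpha_j$. The existing general theory assumes independent edges and involves high powers of the bounds $m$ and $M$ on the entries of the Jacobian. We prove a deterministic coordinatewise linearization of the estimator, valid whenever the linear term is small. Its remainder involves a block count, which is at most $3+\log(M/m)$ if the derivative of the link is log-convex or log-concave. Under a second-moment condition, this gives a necessary and sufficient condition for uniform consistency with arbitrarily dependent edges. Under further bias and cumulant conditions, it gives one for asymptotic normality. For Poisson weights, and for geometric and exponential weights with parameters bounded away from zero, we decide consistency explicitly at every parameter sequence. Two examples show that the second-moment and bias conditions cannot be relaxed from $o(\cdot)$ to $O(\cdot)$.

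**AMS 2000 subject classifications:** Primary 62E20; secondary 62F12.

**Keywords and phrases:** Asymptotic normality, Consistency, Degree heterogeneity, Dependent edges, Differential privacy.

## 1. INTRODUCTION

The links of a network often record confidential relationships. Differential privacy [Dwork et al. (2006)] limits what a published statistic reveals about any one link. For a degree sequence, it is achieved by adding Laplace noise. The analyst must then estimate $n$ node parameters from $n$ noisy numbers.

Without noise, consistency and normality in the $\beta$-model are due to Chatterjee, Diaconis and Sly (2011) and Yan and Xu (2013). Hillar and Wibisono (2013) and Yan, Qin and Wang (2016) treated weighted networks and general links. Private versions were given by Karwa and Slavković (2016) and Fan, Zhang and Yan (2020). Luo and Qin (2022) unified these results, and Luo et al. (2021) allowed sub-Gamma noise. If the off-diagonal entries of the Jacobian lie in $[m,M]$, the conditions of Luo and Qin contain the factor $M^4/m^6$ for consistency and $M^6/m^9$ for normality. They leave two questions open: how the estimator depends on the whole configuration of parameters, and what its limit law is when edges are dependent.

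Other work sharpens the logistic case. Chang et al. (2024) perturb edges instead of degrees, and Mandal and Nandy (2026) study private minimax $\ell_2$ rates for bounded parameters. Without privacy, Shao et al. (2021) reach densities near $\log n/n$ with a regularized estimator and nearly equal parameters. Vojnović and Wang (2026) show that the MLE exists when $nm\ge C\log n$. Feng et al. (2026) obtain optimal single-node results for a cycle-counting estimator in sparse graphs, but their uniform consistency theorem requires all expected degrees to exceed $n^{1/3}$. For dependent edges, consistency has been proved in particular models by Yan (2018) and by Stewart and Schweinberger (2020).

We address both questions of Luo and Qin, for their estimator and their class of models.

First, we linearize the estimator coordinatewise, with constants that do not depend on $n$, $m$ or $M$ (Proposition 1). This gives a criterion for uniform consistency under a second-moment condition and any dependence (Theorem 1). Under additional bias and cumulant conditions, it gives a criterion for normality (Theorem 2).

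Second, for Poisson, geometric and exponential weights we remove the second-moment condition, the last two with parameters bounded away from zero (Theorem 3). Table 1 shows the gain over the earlier corollaries.

Finally, we show that the second-moment and bias conditions are sharp for the class (Propositions 2 and 3).

*Table 1. Sufficient growth conditions for independent edges and fixed privacy level, with $|\alpha_i+\alpha_j|\le Q_n$. For exponential weights, $\alpha_i+\alpha_j$ is also bounded below by a positive constant.*

| | Luo and Qin (2022) | This paper |
|---|---|---|
| Poisson, consistency | $e^{Q_n}\ll(n/\log n)^{1/24}$ | $e^{Q_n}\ll n/\log n$ (sharp) |
| Poisson, normality | $e^{Q_n}\ll(n/\log n)^{1/72}$ | $e^{Q_n}\ll n^{1/3}$ |
| Exponential, consistency | $Q_n\ll(n/\log n)^{1/16}$ | $Q_n\ll(n/\log n)^{1/2}$ (sharp) |
| Exponential, normality | $Q_n\ll(n/\log n)^{1/36}$ | $Q_n\ll(n/\log^2 n)^{1/4}$ |

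The main tool is a bound on the electrical current through each node (Lemma 2). It starts from the familiar fact that each level cut of a potential carries unit current, as used by Kelner and Maymounkov (2009). Han, Luo and Xu (2026) apply electrical networks to the Bradley–Terry model; see also Yang and Ma (2026). Averaged Jacobians appear in Chatterjee, Diaconis and Sly (2011) and Hillar and Wibisono (2013). The step that we believe is new is to cut at the median of each group of nodes with nearly proportional rows.

Section 2 defines the estimator and Section 3 states the general results. Section 4 applies them, Section 5 treats sharpness, and Section 6 discusses limitations. Proofs are in the Appendix.

## 2. ESTIMATION FROM A DIFFERENTIALLY PRIVATE DEGREE SEQUENCE

Let $n\ge3$. The edge weights $a_{ij}=a_{ji}$, $i\ne j$, have finite variances and an arbitrary joint law, subject to
$$E(a_{ij})=\mu(z_{ij}),\qquad z_{ij}=\alpha_i+\alpha_j .$$
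The link $\mu$ is twice continuously differentiable on an open interval $I$, and $\mu'>0$. A decreasing link is reduced to this case by changing the sign of $\alpha$. The degrees are $d_i=\sum_{j\ne i}a_{ij}$. Both $\alpha$ and the joint law may depend on $n$.

### 2.1 Differential privacy

Two networks are neighbors if they differ in one weight, by at most one. The degree sequence then has $\ell_1$ sensitivity 2. We release $\tilde d_i=d_i+e_i$, where the $e_i$ are i.i.d. and independent of the network, with density proportional to $\exp(-\epsilon|x|/2)$. For integer weights, the discrete law of the same form may be used. This release is $\epsilon$-edge differentially private [Dwork et al. (2006), Karwa and Slavković (2016)].

Throughout, $\epsilon=\epsilon_n\le\epsilon_0$ for a fixed $\epsilon_0$, and $\sigma^2=\operatorname{Var}(e_1)\asymp\epsilon^{-2}$.

### 2.2 Estimation

The estimator $\hat\alpha$ solves
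$$\tilde d_i=\sum_{j\ne i}\mu(\hat\alpha_i+\hat\alpha_j),\qquad i=1,\dots,n. \tag{2.1}$$
There is at most one solution. Indeed, if two solutions have pair sums $z'_{ij}$ and $z''_{ij}$, then
$$\sum_{i<j}\{\mu(z'_{ij})-\mu(z''_{ij})\}(z'_{ij}-z''_{ij})=0,$$
so all pair sums agree. We call $\hat\alpha$ *consistent* if it exists with probability tending to one and $\|\hat\alpha-\alpha\|_\infty\to_p0$.

## 3. ASYMPTOTIC RESULTS

### 3.1 Notation

Put $w_{ij}=\mu'(z_{ij})$ and $v_i=\sum_{j\ne i}w_{ij}$, and let $0<m\le w_{ij}\le M$. The Jacobian $V$ has diagonal entries $v_i$ and off-diagonal entries $w_{ij}$, so
$$y^\top Vy=\sum_{i<j}w_{ij}(y_i+y_j)^2 .$$
Its smallest eigenvalue $\lambda$ satisfies $(n-2)m\le\lambda\le\min_iv_i$. Define
$$G=(g_{ij})=V^{-1},\qquad \xi=\tilde d-E(d),\qquad \ell=G\xi,$$
$$s_i^2=\operatorname{Var}(\ell_i)=\big(G\operatorname{Cov}(d)\,G+\sigma^2G^2\big)_{ii}.$$

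Fix a constant $\Gamma\ge1$. A set $A$ of nodes is a *block* if there are positive numbers $b_x$ ($x\in A$) and $b'_y$ ($1\le y\le n$) such that
$$b_xb'_y\le w_{xy}\le\Gamma b_xb'_y\qquad(x\in A,\ y\ne x). \tag{3.1}$$
Singletons are blocks, so the nodes can always be partitioned into blocks. Fix any such partition, and let $N$ be its size. The partition is used only in the analysis.

Let $\beta_A$ be the sum of the $b_x$ over $A$ with the two largest terms omitted. For $x\in A$ put $\pi_x=\min(1,b_x/\beta_A)$, with $\pi_x=1$ if $|A|\le2$. Then $\sum_{x\in A}\pi_x\le3$. Set
$$T=\sum_x\pi_x\ell_x^2,\qquad \tau=E(T)=\sum_x\pi_xs_x^2\le3N\max_xs_x^2 .$$

**Lemma 1.** *Let $I_0$ be the smallest interval containing all $z_{ij}$, and take $\Gamma=8$.*

*(i) If $\log\mu'$ is convex or concave on $I_0$, there is a partition with $N\le3+\log(M/m)$.*

*(ii) If $|\mu''|\le K\mu'$ on $I_0$, there is a partition with $N\le3+K|I_0|$.*

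If $\mu'$ is only within a constant factor of a log-convex or log-concave function, then (i) gives $N=O(1+\log(M/m))$ after enlarging $\Gamma$.

### 3.2 Main results

We use two conditions. The first only fixes the scale of the curvature, since it holds for all large enough $K$.

**(C1)** $K=K_n>0$ is such that, for all $i\ne j$, the interval $[z_{ij}-1/K,z_{ij}+1/K]$ lies in $I$ and $|\mu''|\le K\mu'$ on it.

**(C2)** There are $\nu=\nu_n$ and $\Delta=\Delta_n$ such that, for every pair $f$ of nodes and every $r\ge2$, the joint cumulants satisfy
$$\sum_{f_2,\dots,f_r}|\operatorname{cum}(a_f,a_{f_2},\dots,a_{f_r})|\le\tfrac12\,r!\,\nu\Delta^{r-2}w_f .$$

Condition (C2) is a weak dependence condition in the tradition of Janson (1988) and Féray (2018). Proposition 1, Theorem 1 and Theorem 2(i) do not need it.

**Proposition 1.** *Assume (C1) and let $C_0=2000\Gamma$. For every value of $\tilde d$,*
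$$\max_i|\ell_i-\xi_i/v_i|\le(\Gamma T)^{1/2}. \tag{3.2}$$
*If $K^2(\|\ell\|_\infty^2+T)\le1/(4C_0)$, then $\hat\alpha$ exists and*
$$|\hat\alpha_i-\alpha_i-\ell_i|\le C_0K(\ell_i^2+T),\qquad i=1,\dots,n. \tag{3.3}$$

**Theorem 1 (Consistency).** *Assume (C1) and $K^2\tau\to0$. The following are equivalent.*

*(a) $\hat\alpha$ exists with probability tending to one, and $K\|\hat\alpha-\alpha\|_\infty\to_p0$.*

*(b) $K\max_i|\xi_i|/v_i\to_p0$.*

*(c) $K\max_i|d_i-Ed_i|/v_i\to_p0$, and $\sum_i\exp(-t\epsilon v_i/K)\to0$ for every $t>0$.*

*When they hold,*
$$\|\hat\alpha-\alpha\|_\infty=(1+o_p(1))\max_i|\xi_i|/v_i+O_p(\tau^{1/2}).$$
*The implications (a)$\Rightarrow$(b)$\Leftrightarrow$(c) hold without the condition on $\tau$.*

**Corollary 1.** *Assume (C1), (C2) and $N=O(\log n)$. Put*
$$\rho_n=\Big(\frac{\nu\log n}{\lambda}\Big)^{1/2}+\Big(\Delta+\frac1\epsilon\Big)\frac{\log n}{\lambda}.$$
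*If $K\rho_n\to0$, then $\hat\alpha$ exists with probability tending to one and $\|\hat\alpha-\alpha\|_\infty=O_p(\rho_n)$.*

**Remark 1.** When $K,\nu,\Delta$ are constants and $N=O(\log n)$, consistency therefore follows from
$$\epsilon nm/\log n\to\infty. \tag{3.4}$$
The upper bound $M$ does not appear in (3.4). If all $w_{ij}$ equal $m$, then (3.4) is also necessary, by Theorem 1(c).

**Theorem 2 (Asymptotic normality).** *Assume (C1), $K^2\tau\to0$ and the equivalent conditions of Theorem 1. Fix $k$, and consider $k$ nodes, which may depend on $n$, each satisfying $K\tau=o(s_i)$.*

*(i) For each of these nodes, $(\hat\alpha_i-\alpha_i-\ell_i)/s_i\to_p0$.*

*(ii) Suppose also that (C2) holds, and that $\nu g_{ii}=O(s_i^2)$ and $\Delta g_{ii}=o(s_i)$ for each of these nodes. Then*
$$(\hat\alpha_i-\alpha_i)/s_i\Rightarrow N(0,1)\quad\text{if and only if}\quad g_{ii}=o(\epsilon s_i).$$
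*If this holds for all $k$ nodes and the correlation matrix of their $\ell_i$ tends to $R$, the joint limit is $N(0,R)$.*

**Corollary 2.** *Assume (C1) and (C2) with constant $K,\nu,\Delta$, together with $N=O(\log n)$, $m\le1$ and (3.4). Let the edges be independent with variances $w_{ij}$. If*
$$\epsilon^2nm\to\infty\quad\text{and}\quad N^2M/m^2=o(n),$$
*then for any $k$ distinct nodes, with $k$ fixed, the variables $v_i^{1/2}(\hat\alpha_i-\alpha_i)$ are asymptotically independent and standard normal.*

**Remark 2.** Part (i) of Theorem 2 says that, under any dependence, the estimator has the same limit law as a linear function of the noisy degrees. The correct scale is $s_i$. The usual scale $v_i^{-1/2}$ can be of the wrong order even for independent edges (Remark 3).

## 4. APPLICATIONS

We first check the conditions for the five families of Luo and Qin (2022), with independent edges. For decreasing links, $w_{ij}=|\mu'(z_{ij})|$.

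### 4.1 Generalized $\beta$-model

Here $P(a_{ij}=a)\propto e^{az_{ij}}$ on $\{0,\dots,B\}$, with $B$ fixed. The derivatives $\mu'$ and $\mu''$ are the second and third central moments, so $K=B$ works. Also $\mu'(z)\asymp e^{-|z|}$, so $N=O(1+\max|z_{ij}|)$.

For complex $|\zeta|\le1/(2B)$ we have $|E\exp\{\zeta(a_{ij}-Ea_{ij})\}-1|\le w_{ij}|\zeta|^2\le1/4$. Taking logarithms and applying Cauchy's estimate gives (C2) with $\nu=4$ and $\Delta=2B$. If all $z_{ij}\le0$, the nodes form a single block.

### 4.2 Exponential weights

Here $\mu(z)=1/z$, with $0<q_n\le z_{ij}\le Q_n$. The $r$th cumulant is $(r-1)!\,z^{-r}$. We may take $K=3/q_n$, $\nu=1$, $\Delta=1/q_n$ and $N\le3+2\log(Q_n/q_n)$.

### 4.3 Poisson weights, with or without triangles

Here $\mu(z)=e^z$, so $K=N=1$. All cumulants equal $w_{ij}$, so $\nu=\Delta=1$.

Transitivity can be added in the manner of Chandrasekhar and Jackson (2016). For each set $S$ of two or three nodes, let $Z_S$ be an independent Poisson variable with mean $\kappa_S$, where $\sum_{S\supseteq\{i,j\}}\kappa_S=e^{z_{ij}}$. Put $a_{ij}=\sum_{S\supseteq\{i,j\}}Z_S$.

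The marginal laws are unchanged, but each edge may now depend on all $2(n-2)$ adjacent edges. A joint cumulant equals the sum of $\kappa_S$ over the sets $S$ containing all the pairs involved. The sum in (C2) is thus at most $3^{r-1}w_f$, and (C2) holds with $\nu=\Delta=3$.

If $\kappa_{\{i,j\}}\ge c\,e^{z_{ij}}$ for a fixed $c>0$, then $s_i^2\ge cg_{ii}$. The extra hypotheses of Theorem 2(ii) then hold once $g_{ii}\to0$.

### 4.4 Geometric and Rayleigh weights

For geometric weights, $\mu(z)=1/(e^z-1)$ and the $r$th cumulant is $\sum_{k\ge1}k^{r-1}e^{-kz}$. If $z_{ij}\ge q$ for a fixed $q>0$, then $K,\nu,\Delta$ are constants. Also $w_{ij}\asymp e^{-z_{ij}}$, so $N=1$.

A Rayleigh weight is $e^{z_{ij}/2}$ times a fixed variable. Hence $K=1/2$, $N=1$ and $\nu,\Delta=O(e^{\max z_{ij}/2})$.

Table 1 now follows from Remark 1 and Corollary 2.

### 4.5 Exact criteria

The next theorem has no condition on $\tau$ or on $M/m$. Consider the condition
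$$\sum_i\exp(-t\epsilon v_i)\to0\quad\text{for every }t>0. \tag{4.1}$$

**Theorem 3.** *Assume (C1) and (C2) with constant $K,\nu,\Delta$.*

*(i) Suppose $\theta_i\theta_j\le w_{ij}\le\Gamma\theta_i\theta_j$ for some $\theta_1\ge\dots\ge\theta_n>0$, and put $W=\sum_{2\le j<k}w_{jk}$. Then $\hat\alpha$ is consistent if and only if (4.1) holds and $\epsilon W/\sqrt n\to\infty$.*

*(ii) Suppose $\mu(z)=1/z$ and $\min_i\alpha_i\ge q$ for a fixed $q>0$. Then $\hat\alpha$ is consistent if and only if (4.1) holds.*

Part (i) covers every parameter sequence of the Poisson model, with or without triangles. It also covers geometric weights with $z_{ij}\ge q$, and Rayleigh weights and the generalized $\beta$-model with $z_{ij}\le0$. In these last three cases $M$ is bounded and $2W\ge\sum_{j\ge2}(v_j-M)$, so (4.1) alone is the criterion.

**Remark 3.** In the Poisson model with independent edges, fix $\epsilon$ and take $e^{\alpha_1}=n^{3/2}$ and $e^{\alpha_j}=n^{-1/2}$ for $j\ge2$. Then $v_1\asymp n^2$ and $v_j\asymp W\asymp n$. Testing $V$ against $(1,-1,\dots,-1)$ gives $g_{11}\ge1/(4W)$, while (7.6) below gives $\max_is_i^2=O(1/n)$. By Theorem 2, $\hat\alpha_1$ is asymptotically normal on the scale $s_1\asymp n^{-1/2}$, although $v_1^{-1/2}\asymp n^{-1}$.

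## 5. SHARPNESS OF THE CONDITIONS

Both examples are binary $\beta$-models with independent edges, so $K=1$.

**Proposition 2.** *Let $n=(2L+1)h$ with $1\le L\le n^{1/5}$, and place $h$ parameters at each point $k+1/4$, $k=-L,\dots,L$. Take these groups as blocks. Then*
$$\tau\asymp L^2/n+L^3/(\epsilon n)^2,$$
*and condition (c) of Theorem 1 is equivalent to $\epsilon n/(L\log n)\to\infty$. The estimator is consistent if and only if both (c) and $\tau\to0$ hold.*

For $L\gg\log^2n$ and $\epsilon=L^{3/2}/n$, condition (c) holds and $\tau\asymp1$, yet the estimator is inconsistent.

**Proposition 3.** *Fix $\epsilon$. Let $\alpha_1=\vartheta>0$ and $\alpha_j=-\vartheta$ for $j\ge2$, and suppose that $D=(n-2)\mu'(2\vartheta)\gg\log n$. Take the blocks $\{1\}$ and $\{2,\dots,n\}$. Then $\hat\alpha$ is consistent, $\tau\asymp1/D$ and $s_1^2\sim4/n$. Moreover,*
$$(\hat\alpha_1-\alpha_1)/s_1\Rightarrow N(0,1)\quad\text{if and only if}\quad D/\sqrt n\to\infty .$$

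In this example, $D/\sqrt n\to\infty$ is equivalent both to $\tau=o(s_1)$ and to $M/m^2=o(n)$. So the bias condition of Theorem 2 is sharp, and the last condition of Corollary 2 is sharp up to the factor $N^2$.

## 6. DISCUSSION

The behavior of the private moment estimator is governed by the linear statistic $G\xi$ and the scalar $\tau$. The conditions on $\tau$ are sharp for the class as a whole, but we do not claim that they are necessary in each model. Our necessity statements concern this estimator and this mechanism. For instance, the non-private estimator of Feng et al. (2026) is normal at single nodes in sparse regimes that Theorem 2 does not cover.

With dependent edges, $s_i$ involves $\operatorname{Cov}(d)$, which the mean model does not determine. Confidence intervals then require a model for the dependence or a further private release. We have not studied this problem.

## 7. APPENDIX

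### 7.1 Preliminaries

The constants $c,C>0$ depend only on quantities held fixed. Write $u=\hat\alpha-\alpha$ and $\eta_{xy}=u_x+u_y$. Let $\delta_i$ be the $i$th unit vector. Let $P_i$ be the probability vector with entries $w_{iy}/v_i$ for $y\ne i$, and $0$ at $i$. By (C1),
$$w_{xy}/3\le\mu'(z_{xy}+\eta)\le3w_{xy}\qquad(|\eta|\le1/K). \tag{7.1}$$
Since $\epsilon\le\epsilon_0$, both noise laws satisfy
$$P(|e_1|>x)\asymp e^{-\epsilon x/2}\ \ (x\ge0),\qquad|\operatorname{cum}_r(e_1)|\le C_r\sigma^r,\qquad\operatorname{cum}_4(e_1)\ge3\sigma^4. \tag{7.2}$$
The fourth cumulant is $3\sigma^4$ in the continuous case and $3\sigma^4+\sigma^2$ in the discrete case.

#### 7.1.1 Currents

**Lemma 2.** *Let $\tilde w_{xy}=\tilde w_{yx}\in[w_{xy}/3,3w_{xy}]$, and build $\tilde V$ from $\tilde w$ as $V$ is built from $w$. Let $\tilde V\phi=\delta_i$ and*
$$J_x=\sum_{y\ne x}\tilde w_{xy}|\phi_x+\phi_y| .$$
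*Then $J_x\le2$ for all $x$, and $J_x\le216\,\Gamma\pi_x$ for $x\ne i$.*

*Proof.* For real $t$, put $p_x=\phi_x-t$ and $p'_y=\phi_y+t$, so that $p_x+p'_y=\phi_x+\phi_y$. Summing over ordered pairs and using $\tilde V\phi=\delta_i$ gives
$$\sum_{x\ne y}\tilde w_{xy}(\operatorname{sgn}p_x+\operatorname{sgn}p'_y)(p_x+p'_y)=\operatorname{sgn}p_i+\operatorname{sgn}p'_i\le2 .$$
A term vanishes if $p_xp'_y<0$, and it is at least $\tilde w_{xy}|p'_y|$ otherwise. Hence
$$\sum_{x\ne y:\ p_xp'_y\ge0}\tilde w_{xy}|p'_y|\le2. \tag{7.3}$$
Taking $t=\phi_x$ gives $J_x\le2$. This also settles the second claim when $\pi_x=1$.

Now let $A$ be a block with $|A|\ge3$, and write $\beta=\beta_A$. Give $x\in A$ the mass $\min(b_x,\beta/3)$. The total mass is at least $\beta$: either three nodes have mass $\beta/3$, or none of the terms making up $\beta$ is truncated.

Let $t$ be a median of $\phi$ on $A$ with respect to these masses. For each $y$, the set $\{x\in A:p_xp'_y\ge0\}$ has mass at least $\beta/2$. After removing $y$, it has mass at least $\beta/6$. By (3.1) and (7.3),
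$$\sum_yb'_y|p'_y|\le36/\beta. \tag{7.4}$$
For $x\in A\setminus\{i\}$ we have $\sum_{y\ne x}\tilde w_{xy}(p_x+p'_y)=0$, so
$$|p_x|\sum_{y\ne x}\tilde w_{xy}\le\sum_{y\ne x}\tilde w_{xy}|p'_y|. \tag{7.5}$$
Therefore $J_x\le2\sum_{y\ne x}\tilde w_{xy}|p'_y|\le216\,\Gamma b_x/\beta$. $\square$

#### 7.1.2 The inverse of $V$

**Lemma 3.** *(a) $w_{xy}/v_x\le\Gamma\pi_y$. (b) $|g_{ix}|\le g_{ii}$. (c) $G\delta_i=\delta_i/v_i-GP_i$ and $g_{ii}=1/v_i+P_i^\top GP_i$.*

*Proof.* (a) This is trivial if $\pi_y=1$. Otherwise let $A$ be the block of $y$. By symmetry of $w$ and (3.1), $w_{xy}\le\Gamma b_yb'_x$ and $v_x\ge\beta_Ab'_x$.

(b) Let $\phi=G\delta_i$. For $x\ne i$ we have $\phi_x=-P_x^\top\phi$. So if $|\phi_x|$ is maximal, then every $|\phi_y|$ is maximal, including $|\phi_i|=g_{ii}$.

(c) The first identity follows from $V\delta_i=v_i(\delta_i+P_i)$. Taking its inner products with $\delta_i$ and $P_i$ gives the second. $\square$

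#### 7.1.3 Linear statistics of the edges

**Lemma 4.** *Assume (C2). Let $X=\sum_f\gamma_f(a_f-Ea_f)$, $U=\nu\sum_f\gamma_f^2w_f$ and $b=\Delta\|\gamma\|_\infty$. Then $|\operatorname{cum}_r(X)|\le\frac12r!\,Ub^{r-2}$ for $r\ge2$, and*
$$P\{|X|>(2Ux)^{1/2}+bx\}\le2e^{-x}\qquad(x>0).$$
*In particular, $\operatorname{Cov}(d)\preceq\nu V$ and $s_i^2\le\nu g_{ii}+\sigma^2\|G\delta_i\|_2^2$.*

*Proof.* Expand the cumulant by multilinearity, and use
$$|\gamma_{f_1}\cdots\gamma_{f_r}|\le\tfrac12(\gamma_{f_1}^2+\gamma_{f_2}^2)\|\gamma\|_\infty^{r-2}$$
together with (C2). The cumulant series then converges for $|\zeta|<1/b$, and $\log Ee^{\zeta X}\le U\zeta^2/\{2(1-b|\zeta|)\}$ for real $\zeta$ in this range. The tail bound is the standard consequence of this inequality [Boucheron, Lugosi and Massart (2013), Section 2.4]. For the last claim, take $r=2$ and $\gamma_{\{x,x'\}}=y_x+y_{x'}$. $\square$

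### 7.2 Proofs for Section 3

*Proof of Lemma 1.* Order the nodes so that $\alpha_1\le\dots\le\alpha_n$, and make nodes $1$ and $n$ singletons. For the remaining nodes $x$, we have $\alpha_x+\alpha_y\in I_0$ for every $y$, including $y=x$. Put $\psi=\log\mu'$.

Suppose that a group of these nodes has a member $x'$ such that, for each $x$ in the group, the function
$$y\mapsto\psi(\alpha_x+\alpha_y)-\psi(\alpha_{x'}+\alpha_y)$$
has oscillation at most 2. Then the group is a block with $b'_y=\mu'(\alpha_{x'}+\alpha_y)$, because $\exp(2)<8$.

In case (i) this function is monotone. Its oscillation is therefore $|\chi_x-\chi_{x'}|$, where $\chi_x=\psi(\alpha_x+\alpha_n)-\psi(\alpha_x+\alpha_1)$. Since $|\chi_x|\le\log(M/m)$, grouping the $\chi_x$ into intervals of length 2 gives at most $1+\log(M/m)$ groups. In case (ii), group the $\alpha_x$ into intervals of length $1/K$. $\square$

*Proof of Proposition 1.* We have $\xi_i/v_i=\ell_i+P_i^\top\ell$. By Jensen's inequality and Lemma 3(a), $(P_i^\top\ell)^2\le\Gamma T$. This proves (3.2).

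Under the smallness hypothesis, $\|\ell\|_\infty\le1/(4K)$. Put
$$R_{xy}=\mu(z_{xy}+\ell_x+\ell_y)-\mu(z_{xy})-w_{xy}(\ell_x+\ell_y),\qquad H_x=\sum_{y\ne x}R_{xy}.$$
By (C1) and (7.1), $|R_{xy}|\le3Kw_{xy}(\ell_x^2+\ell_y^2)$. For a vector $r$ with $\|r\|_\infty\le1/(4K)$, define
$$\tilde w_{xy}(r)=\int_0^1\mu'\{z_{xy}+\ell_x+\ell_y+t(r_x+r_y)\}\,dt .$$
These weights lie in $[w_{xy}/3,3w_{xy}]$. Since $V\ell=\xi$, the vector $\alpha+\ell+r$ solves (2.1) exactly when
$$r=\Psi(r):=-\tilde V(r)^{-1}H .$$

Let $\phi=\tilde V(r)^{-1}\delta_i$. By Lemma 2,
$$|\Psi(r)_i|=\Big|\sum_{x<y}R_{xy}(\phi_x+\phi_y)\Big|\le9K\sum_xJ_x\ell_x^2\le C_0K(\ell_i^2+T)\le\frac1{4K}.$$
Thus $\Psi$ maps the cube $\|r\|_\infty\le1/(4K)$ continuously into itself. Brouwer's theorem provides a fixed point, and the last display gives (3.3). $\square$

*Proof of Theorem 1.* If $K\|u\|_\infty\le1/2$, then (2.1) and (7.1) give $|\xi_i|\le6v_i\|u\|_\infty$. So (a) implies (b).

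Since $e$ is symmetric and independent of $d$, the vectors $d-Ed+e$ and $d-Ed-e$ have the same law. Hence (b) holds if and only if it holds for $d-Ed$ and for $e$ separately. By independence, it holds for $e$ if and only if $\sum_iP(|e_i|>tv_i/K)\to0$ for every $t>0$. By (7.2), (b) and (c) are equivalent.

Finally assume (b) and $K^2\tau\to0$. Markov's inequality gives $T=O_p(\tau)$, and then (3.2) gives $K\|\ell\|_\infty\to_p0$. Proposition 1 therefore applies with probability tending to one, and
$$\|u-\ell\|_\infty=o_p(\|\ell\|_\infty+\tau^{1/2}).$$
Together with (3.2), this proves (a) and the formula for the error. $\square$

*Proof of Corollary 1.* Lemma 4, (7.2) and a union bound give $\max_i|\xi_i|/v_i=O_p(\rho_n)$. By Lemma 4,
$$\tau\le3N(\nu/\lambda+\sigma^2/\lambda^2)=O(\rho_n^2).$$
Now apply Theorem 1. $\square$

*Proof of Theorem 2.* We have $K\ell_i^2\le K\|\ell\|_\infty|\ell_i|=o_p(s_i)$ and $KT=O_p(K\tau)=o_p(s_i)$. So (3.3) gives (i).

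For (ii), a fixed linear combination of the $\ell_i/s_i$ has the form $y^\top\xi$, where $y$ is the same combination of the vectors $G\delta_i/s_i$. The hypotheses and Lemma 3(b) give
$$\nu\,y^\top Vy=O(1),\qquad\Delta\|y\|_\infty\to0,\qquad\sigma\|y\|_2=O(1).$$
By Lemma 4, every cumulant of order $r\ge3$ of $y^\top(d-Ed)$ tends to zero. By (7.2),
$$|\operatorname{cum}_r(y^\top e)|\le C_r(\sigma\|y\|_2)^2(\sigma\|y\|_\infty)^{r-2}.$$
If $g_{ii}=o(\epsilon s_i)$ for the nodes involved, then $\sigma\|y\|_\infty\to0$. The method of moments and the Cramér–Wold device give the normal limits.

Conversely, suppose $\ell_i/s_i\Rightarrow N(0,1)$. The bounds above show that each moment of $\ell_i/s_i$ is bounded in $n$, so its fourth cumulant tends to zero. The edges contribute $o(1)$ to this cumulant, and the noise contributes at least $3(\sigma g_{ii}/s_i)^4$. Hence $\sigma g_{ii}/s_i\to0$. $\square$

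*Proof of Corollary 2.* Corollary 1 gives consistency and $\tau\to0$. Here $\operatorname{Cov}(\xi)=V+\sigma^2I$, with $\sigma^2=o(\lambda)$ and $M=o(\lambda)$. Since $\|P_i\|_2^2\le M/v_i$, the second term of
$$\ell_i=\xi_i/v_i-P_i^\top G\xi$$
has variance $O\{M/(v_i\lambda)\}=o(1/v_i)$. The correlation of $\xi_i$ and $\xi_j$ is at most $M/\lambda$. Therefore $s_i^2v_i\to1$ and $R$ is the identity matrix.

Also $\tau=O\{N/(nm)\}=o\{(nM)^{-1/2}\}=o(s_i)$. Finally, $g_{ii}\le s_i^2$ and $g_{ii}/s_i\le\lambda^{-1/2}=o(\epsilon)$. So Theorem 2 applies. $\square$

### 7.3 Proof of Theorem 3

By Theorem 1, (4.1) is necessary. Conversely, Lemma 4 gives $P(|d_i-Ed_i|>tv_i)\le2e^{-c_tv_i}$ with $c_t>0$. As $\epsilon\le\epsilon_0$, (4.1) implies condition (c). It also implies $\epsilon\min_iv_i\to\infty$. For sufficiency, it remains to show that $\tau\to0$.

*Part (i).* All nodes form one block, with $b=b'=\theta$ and $\beta=\sum_{j\ge3}\theta_j$. Put $\Lambda=\beta(\theta_2+\beta)$, so that $W\le\Gamma\Lambda$. Follow the proof of Lemma 2 with $\tilde w=w$ and $\phi=G\delta_i$.

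For every $x$ we have $\sum_{y\ne x}\theta_y\ge\theta_2+\beta$. Hence (7.4) and (7.5) give $|p_x|\le C/\Lambda$ for $x\ne i$. By (7.4), some $y\ne i$ also has $|p'_y|\le C/\Lambda$. Since $2t=p'_y-p_y$, it follows that $|g_{ix}|\le C/W$ for all $x\ne i$. Using $g_{ii}=1/v_i-P_i^\top\phi$ and Lemma 4, we obtain
$$s_i^2\le C\Big(\frac1{v_i}+\frac1W+\frac{\sigma^2}{v_i^2}+\frac{\sigma^2n}{W^2}\Big). \tag{7.6}$$
Under the two stated conditions, $\tau\le3\max_is_i^2\to0$.

For the necessity of the second condition, subtract the first equation of (2.1) from the sum of the others:
$$\zeta:=\sum_{j\ge2}\xi_j-\xi_1=2\sum_{2\le j<k}\{\mu(z_{jk}+\eta_{jk})-\mu(z_{jk})\}. \tag{7.7}$$
Consistency and (7.1) give $\zeta/W\to_p0$. By the symmetry argument used for Theorem 1, also $(\sum_{j\ge2}e_j-e_1)/W\to_p0$. By (7.2), this sum of noises divided by $\sigma\sqrt n$ is asymptotically standard normal. Hence $\sigma\sqrt n/W\to0$.

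*Part (ii).* Order the nodes so that $\theta_x=\alpha_x^{-2}$ is nonincreasing. Then
$$\tfrac14\min(\theta_x,\theta_y)\le w_{xy}\le\min(\theta_x,\theta_y).$$
Put $\omega_x=\sum_{y\ge3}\min(\theta_x,\theta_y)$ and $S_t=\{x:\theta_x>t\}$. For any vector $y$,
$$4y^\top Vy\ge\int_0^\infty\sum_{x<x'\text{ in }S_t}(y_x+y_{x'})^2\,dt\ge\int_0^\infty(|S_t|-2)_+\sum_{x\in S_t}y_x^2\,dt=\sum_x\omega_xy_x^2 .$$
The sequence $\omega_x$ is nonincreasing, and $\omega_n=(n-2)\theta_n$. For $x\ge3$ we have $\omega_x\ge(x-2)\theta_x$ and $v_x\le2\omega_x$. So (4.1) gives $\epsilon\omega_n\to\infty$.

The last display gives $g_{xx}\le4/\omega_x$ and $\|G\delta_x\|_2^2\le g_{xx}/\lambda\le16/(\omega_x\omega_n)$. By Lemma 4,
$$s_x^2\le\frac C{\omega_x}\Big(1+\frac{\sigma^2}{\omega_n}\Big)\le\frac C{\epsilon\omega_x}.$$

The sets $\{x:2^kq\le\alpha_x<2^{k+1}q\}$ are blocks with $\Gamma=4$. Since $\epsilon\omega_n\to\infty$ forces $\alpha_n^2=o(n)$, there are $N=O(\log n)$ of them.

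Let $h=\lceil n/2\rceil$. The terms $x\ge h$ of (4.1) show that $n\exp(-2t\epsilon\omega_h)\to0$ for every $t>0$, so $\epsilon\omega_h/\log n\to\infty$. The nodes $x\le h$ therefore contribute at most $CN/(\epsilon\omega_h)\to0$ to $\tau$. For $x>h$ we have $s_x^2\le C\alpha_x^2/(\epsilon n)$. Summing a geometric series over the blocks, these nodes contribute at most $C\alpha_n^2/(\epsilon n)\le C/(\epsilon\omega_n)\to0$. $\square$

### 7.4 Proofs for Section 5

*Proof of Proposition 2.* All $z_{xy}$ lie in $\mathbb Z+1/2$, and $w_{xy}\asymp e^{-|z_{xy}|}$. Thus $v_x\asymp h$ and $\|P_x\|_2^2\le C/h$. As in Section 7.3, condition (c) is equivalent to (4.1), which here reads $\epsilon h/\log n\to\infty$.

We next bound $\lambda$. List the groups as $0,1,-1,2,-2,\dots$. All weights inside group $0$, and all weights between consecutive groups in this list, are at least $c$. For a vector $y$, let $r_k$ be its root mean square on group $k$. Then $r_0^2\le Cy^\top Vy/h^2$. For consecutive groups $k$ and $k'$,
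$$r_{k'}\le r_k+h^{-1}\Big\{\sum_{x\in k,\ x'\in k'}(y_x+y_{x'})^2\Big\}^{1/2}.$$
By the Cauchy–Schwarz inequality, $r_k^2\le CLy^\top Vy/h^2$ for all $k$. Hence $\lambda\ge ch/L^2$.

Since $L^4\le3h$, Lemma 3(c) gives $g_{xx}\asymp\|G\delta_x\|_2\asymp1/h$. Therefore $\tau\asymp L/h+L\sigma^2/h^2$, as claimed. Theorem 1 now gives sufficiency, and the necessity of (c).

Suppose that $\hat\alpha$ is consistent but that $L\sigma^2\ge c_0h^2$ along a subsequence, for some $c_0>0$. Put
$$R'_{xy}=\mu(z_{xy}+\eta_{xy})-\mu(z_{xy})-w_{xy}\eta_{xy}.$$
Because $\mu''(z)=-\tanh(z/2)\mu'(z)$ and $|z_{xy}|\ge1/2$, we have $-z_{xy}R'_{xy}\ge cw_{xy}\eta_{xy}^2$ when $\|u\|_\infty\le1/8$. Multiplying (2.1) by $\alpha_i$ and summing gives $\alpha^\top\xi=\alpha^\top Vu+\sum_{x<y}z_{xy}R'_{xy}$. Hence
$$c\,u^\top Vu\le\|V\alpha\|_1\|u\|_\infty+|\alpha^\top\xi|. \tag{7.8}$$

We estimate the three terms. The function $F(z)=z\mu'(z)$ is odd, so its sum over $\mathbb Z+1/2$ vanishes. For $x$ in group $k$,
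$$|(V\alpha)_x|=\Big|h\sum_{|j|\le L}F(k+j+\tfrac12)-F(2k+\tfrac12)\Big|\le Che^{-(L-|k|)/2}+Ce^{-|k|}.$$
Thus $\|V\alpha\|_1\le Ch^2$. It follows that
$$\operatorname{Var}(\alpha^\top\xi)=\alpha^\top V\alpha+\sigma^2\|\alpha\|_2^2\le C(Lh^2+\sigma^2L^3h).$$

By (2.1), (7.1) and Cauchy–Schwarz, $\xi_x^2\le9v_x\sum_{y\ne x}w_{xy}\eta_{xy}^2$. So $u^\top Vu\ge c\|\xi\|_2^2/h$. Given the network, the $\xi_x$ are independent, and $P(|\xi_x|\ge c\sigma)\ge c$ by symmetry and (7.2). Hence $u^\top Vu\ge cL\sigma^2$ with probability tending to one.

Dividing (7.8) by $L\sigma^2$ now gives
$$c\le C\|u\|_\infty+O_p\big(\sqrt L/h+L/\sqrt h\big)=o_p(1),$$
a contradiction. $\square$

*Proof of Proposition 3.* Here $w_{1j}=1/4$, and $w_{jk}=w:=D/(n-2)$ for $j,k\ge2$. So $v_1=(n-1)/4$, $v_j=D+1/4$ and $\lambda\ge D$. Corollary 1 gives consistency.

For $j\ge2$ we have $1/v_j\le s_j^2\le C/D$. Lemma 3(c) with $\|P_1\|_2^2=1/(n-1)$ gives $s_1^2\sim1/v_1$. Hence $\tau\asymp1/D$. If $D/\sqrt n\to\infty$, normality follows from Corollary 2.

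Suppose instead that $D=O(\sqrt n)$ along a subsequence, so that $\vartheta\to\infty$. Let $\bar u$ be the mean of $u_2,\dots,u_n$. By (3.3),
$$u_1^2+n^{-1}\sum_{j\ge2}u_j^2=O_p(1/D).$$
Since $z_{1j}=0$, $\mu''(0)=0$ and $\|u\|_\infty\to_p0$, Taylor expansion of the first equation of (2.1) gives
$$u_1=\xi_1/v_1-\bar u+o_p(1/D). \tag{7.9}$$

Within distance one of $-2\vartheta$ we have $\mu''\ge cw$. So, with probability tending to one, (7.7) yields
$$\zeta\ge2D(n-1)\bar u+c\,\mathcal E,\qquad\mathcal E=w\sum_{2\le j<k}\eta_{jk}^2 .$$
Also $\operatorname{Var}(\zeta)=O(nD)$.

In the $j$th equation of (2.1), the edge to node 1 contributes at most one to $|\xi_j|$. Cauchy–Schwarz therefore gives $\sum_{j\ge2}\xi_j^2\le2n+CD\mathcal E$. By Lemma 4, any two of the exchangeable variables $\xi_j/\sqrt D$, $j\ge2$, converge to independent standard normal variables. By Chebyshev's inequality, a fixed positive fraction of them exceed one in absolute value, with probability tending to one. Thus $\mathcal E\ge cn$, and
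$$\bar u\le-c/D+O_p\{(nD)^{-1/2}\}.$$

By (7.9), $u_1\ge\xi_1/v_1+c/D$ with probability tending to one. Now $1/D\ge cs_1$, and $\xi_1/(v_1s_1)\Rightarrow N(0,1)$ by Lemma 4. Along the subsequence, $\liminf P(u_1>0)>1/2$. This excludes a standard normal limit. $\square$
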